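# Sampling without Cost Sharing: Tight Bounds for Sample-Augment with Arbitrary Steiner Forest Subroutines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sample-Augment algorithm of Gupta, Kumar, Pál, and Roughgarden solves the multicommodity rent-or-buy problem by buying a Steiner forest for a random sample of the $k$ demand pairs and renting capacity for the rest. It has a constant approximation ratio when its subroutine is a constant-factor approximation algorithm that admits strict cost shares. We determine what happens when strictness is dropped. With every $\alpha$-approximate subroutine the ratio is $O(\alpha\log\log k)$, and for $\alpha\le(\ln k)^{1/3}$ some such subroutine attains this bound. With an *optimal* Steiner forest the worst-case ratio is $\Theta(\log\log k)$, however ties are broken.

The upper bound follows from an inequality that holds for every way of connecting the sample: the expected cost of renting is at most $O(\log\log k)$ times the expected cost of buying. Strict cost shares give no bound better than logarithmic in this generality. Our proof instead combines sample compression with a potential argument from the theory of light spanners.

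## 1 Introduction

We study how a sampling algorithm for network design depends on its subroutine. The Sample-Augment algorithm of Gupta, Kumar, Pál, and Roughgarden [13] draws a random set of demands, connects them with a Steiner forest, and extends this forest greedily. When all demands share a sink, any good subroutine will do. For general demand pairs, the analysis needs the subroutine to admit *strict cost shares*, and much of [13] is devoted to building one that does.

It is natural to ask whether the algorithm needs this condition, or only the analysis. Suppose, for example, that the sampled instance is handed to an exact solver. Is the result still a constant-factor approximation?

We show that it is not, so solving the subproblem optimally can be worse, by an unbounded factor, than solving it with the classical 2-approximation algorithm. We also show that the loss is only doubly logarithmic, for the exact solver and for every other constant-factor subroutine.

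### 1.1 Two Problems and an Algorithm

Throughout, $G$ is an undirected graph with positive edge costs $c$; edges of cost zero can be contracted. There are $k$ *demand pairs* $(s_i,t_i)$, each connected in $G$, whose endpoints we call *terminals*. We identify a pair with its index. We write $\ell_H(i)$ for the distance from $s_i$ to $t_i$ in a graph $H$, and $G/F$ for $G$ with the edges of $F$ contracted.

**Problem 1.1 (Steiner Forest)** Given a set $S$ of demand pairs, find a minimum-cost forest that connects each of them. We denote its cost by $OPT_S$.

**Problem 1.2 (Multicommodity Rent-or-Buy)** In the MRoB problem, each pair has a weight $w_i\ge0$, and there is a parameter $M>0$. The goal is to choose a set $F$ of edges that minimizes
$$M\,c(F)+\sum_i w_i\,\ell_{G/F}(i).$$
The two terms are the *buying cost* and the *renting cost*. We denote the minimum by $OPT$.

> 1. (*Sampling step*) Put each pair $i$ in $S$ independently with probability $p_i=\min\{w_i/M,1\}$.
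> 2. (*Subproblem step*) Call a subroutine to obtain a forest $F$ that connects every pair of $S$, and buy $F$.
> 3. (*Augmentation step*) For each remaining pair, rent a shortest path in $G/F$.
>
> **Figure 1:** The algorithm Sample-Augment of [13].

A *subroutine* is any rule that returns such a forest. It may be randomized, may inspect the entire instance, and need not run in polynomial time. It is *$\alpha$-approximate* if $c(F)\le\alpha\,OPT_S$ always holds, and *exact* if $\alpha=1$. The *ratio* of Sample-Augment on an instance is its expected cost divided by $OPT$.

### 1.2 Overview of Results

We prove the following.

- For every subroutine, the expected renting cost is at most $O(\log\log k)$ times the expected buying cost (Theorem 3.5). Hence every $\alpha$-approximate subroutine gives ratio $O(\alpha\log\log k)$ (Corollary 3.6).
- For every large $k$, there is an instance on which every exact subroutine gives ratio $\Omega(\log\log k)$. It has unit costs, unit weights, and $M=2$ (Theorem 4.7).
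- For $1\le\alpha\le(\ln k)^{1/3}$, some $\alpha$-approximate subroutine gives ratio $\Omega(\alpha\log\log k)$ on some instance (Theorem 4.8).

| Subroutine | Worst-case ratio | Source |
|---|---|---|
| Any $\alpha$-approximate one, common sink | at most $\alpha+2$ | [13] |
| Modified primal-dual algorithm | at most $6.83$ | [3, 13] |
| Primal-dual algorithm of [1, 11] | at most $5$ | [9] |
| Any exact one | $\Theta(\log\log k)$ | this paper |
| Worst $\alpha$-approximate one, $\alpha\le(\ln k)^{1/3}$ | $\Theta(\alpha\log\log k)$ | this paper |

**Table 1:** The ratio of Sample-Augment for different subroutines.

These results do not improve the best approximation ratio for MRoB itself. They determine the guarantee that sampling provides when the subroutine is a black box.

### 1.3 Related Work

#### 1.3.1 Strict Cost Shares

A deterministic Steiner Forest algorithm is *$\beta$-strict* if, for every instance $D$, one can assign nonnegative shares $\chi_i$ to its pairs so that
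$$\sum_i\chi_i\le OPT_D\qquad\text{and}\qquad \ell_{G/F_{-i}}(i)\le\beta\chi_i\ \text{ for all } i.$$
Here $F_{-i}$ is the algorithm's output when pair $i$ is removed. A $\beta$-strict $\alpha$-approximation algorithm gives ratio at most $\alpha+\beta$ [13, Theorem 2.10].

Gupta et al. [13] showed that every Steiner *Tree* algorithm is 2-strict. In their Remark 3.8 they doubted that this has a useful analogue for forests, and they closed by asking about the limits of their framework. Theorem 3.5 is an analogue that avoids cost shares, and Theorem 4.7 shows that its loss is necessary.

Later papers proved strictness for particular algorithms [3, 9, 12]. The recent Steiner Forest algorithms with ratio below 2 [2, 14] have not, to our knowledge, been shown to be $O(1)$-strict. Corollary 3.6 applies to them unchanged. We know of no earlier sublogarithmic guarantee for arbitrary subroutines, and no earlier superconstant lower bound on the ratio for an exact one.

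#### 1.3.2 Compression and Light Spanners

The counting argument in Section 2 is a form of Occam's razor [4] and of sample compression [17]. Random landmarks that hit all large balls are familiar from distance oracles [19]. Section 3 sums a girth bound over many distance scales by charging each scale to a drop in a potential. This idea comes from work on light spanners [5, 6, 16], especially that of Le and Solomon. We need a local version, and we prove it from scratch.

#### 1.3.3 Graphs of High Girth

A tree together with a matching, chosen so that their union has high girth, is a known hard example for greedy Steiner Forest algorithms; see Chen, Roughgarden, and Valiant [7]. An exact solver has no difficulty with one such example. Our lower bound places many overlapping copies on the edges of a sparse hypergraph, a device used by Nešetřil and Rödl [18]. It also uses perfect matchings in random hypergraphs [15], through the theorem of Frankston, Kahn, Narayanan, and Park [10].

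### 1.4 Paper Organization

Section 2 bounds the renting cost in terms of the sample and a short description of the forest. Section 3 constructs this description and proves the upper bound. Section 4, which can be read independently, proves the lower bounds. Section 5 compares these results with what strict cost shares can prove, and Section 6 lists open questions.

## 2 The Analysis Framework

In this section and the next, $p_1,\dots,p_k\in[0,1]$ are arbitrary and $k\ge8$. The set $S$ contains each pair $i$ independently with probability $p_i$, and $F$ is the output of an arbitrary subroutine. Write $p(U)=\sum_{i\in U}p_i$, and define
$$B=\mathbf E[c(F)],\qquad \mu(t)=\mathbf E\big[p(\{i:\ell_{G/F}(i)>t\})\big].$$
Our goal is to bound $\mathbf E\big[\sum_i p_i\ell_{G/F}(i)\big]=\int_0^\infty\mu(t)\,dt$ in terms of $B$.

### 2.1 Very Short and Very Long Distances

Only logarithmically many distance scales matter.

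**Lemma 2.1** *If $B>0$, then $\int_0^{2B/k}\mu(t)\,dt\le2B$ and $\int_{2B}^\infty\mu(t)\,dt\le2B$.*

*Proof:* The first bound holds because $\mu(t)\le k$.

For the second, let $t\ge2B$ and $P=p(\{i:\ell_G(i)>t\})$, so that $\mu(t)\le P$. If a pair with $\ell_G(i)>t$ is sampled, then $c(F)>t$. Together with Markov's inequality, this gives
$$1-e^{-P}\le\Pr[c(F)>t]\le\tfrac12 .$$
Hence $P\le2\Pr[c(F)>t]$. Integrating over $t$ proves the claim. ■

### 2.2 Describing a Forest by Links

A *link* is a new edge of cost zero between two terminals. For a set $Y$ of links, $H+Y$ denotes the graph $H$ with these links added. Each demand pair can be viewed as a link. If $F$ connects the ends of every link in $Y$, then
$$\ell_{G/F}(i)\le\ell_{G+Y}(i)\quad\text{for all } i. \tag{1}$$

There are too many forests for a direct union bound. We therefore reveal a random half of the sample, which supplies many valid links for free, and count only the ways of adding a few more.

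Let $A$ contain each pair of $S$ independently with probability $1/2$. We write $A-i$ for $A\setminus\{i\}$.

**Lemma 2.2** *Let $Y$ be a random set of links, each with its ends connected by $F$. Suppose that, given $S$, the pair $(F,Y)$ is independent of $A$. Then for every $t>0$,*
$$\mu(t)\le4\Big(\mathbf E\big|\{i\in A:\ell_{G+(A-i)+Y}(i)>t\}\big|+\ln(8k^2)\,\mathbf E|Y|+1\Big).$$

*Proof:* For each fixed set $Y'$ of links, let $U(Y')=\{i:\ell_{G+A+Y'}(i)>t\}$. This set is determined by $A$ and is disjoint from $A$.

Given $A$, the pairs outside $A$ belong to $S$ independently, with probabilities $q_i=p_i/(2-p_i)\ge p_i/2$. Therefore
$$\mathbf E\big[e^{-|U(Y')\cap S|}\mid A\big]=\prod_{i\in U(Y')}\big(1-(1-e^{-1})q_i\big)\le e^{-p(U(Y'))/4}.$$
Define
$$\xi(Y')=\tfrac14p(U(Y'))-|U(Y')\cap S|-|Y'|\ln(8k^2).$$
There are at most $(4k^2)^y$ sets of $y$ links, so $\mathbf E\sum_{Y'}e^{\xi(Y')}\le\sum_{y\ge0}2^{-y}=2$. In particular $\mathbf E\,e^{\xi(Y)}\le2$, and Jensen's inequality gives $\mathbf E\,\xi(Y)\le1$. By (1) we also have $\mu(t)\le\mathbf E\,p(U(Y))$. Thus
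$$\mu(t)\le4\big(\mathbf E|U(Y)\cap S|+\ln(8k^2)\,\mathbf E|Y|+1\big).$$

Now condition on $(S,F,Y)$, so that $A$ is a uniformly random subset of $S$. A pair $i\in S$ lies in $U(Y)$ exactly when $i\notin A$ and $\ell_{G+(A-i)+Y}(i)>t$. The second condition does not depend on whether $i\in A$, which is decided by a fair coin. Replacing "$i\notin A$" by "$i\in A$" therefore leaves the probability unchanged. Summing over $i\in S$ completes the proof. ■

Each link of $Y$ costs $O(\log k)$ in this bound, and there are $O(\log k)$ scales. We can therefore afford to link a $1/\ln^2k$ fraction of the points needed to cover the terminals at each scale. The next section shows that this is enough.

## 3 The Upper Bound

Subsection 3.1 identifies the pairs that a sparse random set of links is unlikely to help. Subsection 3.2 bounds their total contribution, and Subsection 3.3 combines this bound with Section 2.

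### 3.1 Exposed Pairs

In this subsection and the next, $S$, $F$, and $A\subseteq S$ are fixed. Fix also an integer $h\ge1$, and set
$$\sigma=56(h+1).$$
Let $R$ be a finite geometric sequence of positive numbers with ratio 8. We call its members *scales*.

For $r\in R$, let $N_r$ be a maximal set of terminals of $S$ whose pairwise distances in $F$ exceed $r$. Distances between different components are infinite. Every terminal of $S$ is within $F$-distance $r$ of a point of $N_r$; we fix one such point as its *center*. These choices depend only on $S$, $F$, and $r$.

For $i\in A$, let $\Gamma_i=F+(A-i)$. The links of $A$ never join different components of $F$.

**Definition 3.1** A pair $i\in A$ is *exposed at scale $r$* if both of the following hold.

(a) $\ell_{\Gamma_i}(i)>\sigma r$.

(b) At least one of $s_i,t_i$ has fewer than $2^h$ points of $N_r$ within distance $\sigma r/2$ in $\Gamma_i$.

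Let $n_r$ be the number of pairs exposed at scale $r$. We will show that $\sum_r r\,n_r\le7c(F)$. The essential feature of this bound is that it does not grow with the number of scales.

### 3.2 Bounding the Exposed Pairs

We treat each component of $F$ separately. Fix one, and consider only the terminals of $S$ and the pairs of $A$ inside it.

Assign each exposed pair to the largest scale at which it is exposed, and let $A_r$ be the set of pairs assigned to $r$. Let $\Gamma^r$ be the component together with the links assigned to scales smaller than $r$. Thus $\Gamma^r$ is a subgraph of $\Gamma_i$ for every $i\in A_r$. We regard edges as continuous segments, so they may be subdivided.

A *skeleton at scale $r$* is a weighted tree $T$ with a map into $\Gamma^r$ such that

- the map does not increase distances; and
- every terminal is within distance $r$, in $\Gamma^r$, of the image of a vertex of $T$.

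We identify points of $T$ with their images when measuring distances in $\Gamma^r$. The component itself is a skeleton at the smallest scale. The length of the skeleton will be our potential.

**Lemma 3.2** *Let $T$ be a skeleton at scale $r$. There are a skeleton $T'$ at scale $8r$ and a finite set $Z$ of points of $T$ such that*

*(a) $c(T)-c(T')\ge r|Z|/3$; and*

*(b) every endpoint of a pair in $A_r$ is within distance $12r$ of $Z$ in $\Gamma^r$.*

*Proof:* If $A_r=\emptyset$, take $T'=T$ and $Z=\emptyset$. Otherwise Definition 3.1(a) shows that $T$ has two vertices at distance more than $(\sigma-2)r\ge2r$. We first trim $T$ and then rewire it.

*Trimming.* Root $T$ at any vertex. Let $T^\circ$ consist of the points that have a descendant at distance at least $r$. This is a subtree containing the root. Let $b$ be the number of its lowest points, and declare these points to be vertices.

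A path of length at least $r$ was removed below each lowest point, and these paths are disjoint. Hence
$$c(T)-c(T^\circ)\ge br. \tag{2}$$
The tree $T^\circ$ has fewer than $b$ vertices of degree at least 3. Each removed point is within distance $r$ of its lowest ancestor in $T^\circ$, which is a vertex. So each terminal $x$ is within distance $2r$, in $\Gamma^r$, of a vertex $x^\circ$ of $T^\circ$. For $i\in A_r$, the distance from $s_i^\circ$ to $t_i^\circ$ in $T^\circ$ exceeds $(\sigma-4)r>5r$.

*Choosing $Z$.* Let $Z$ be a maximal subset of $\{s_i^\circ,t_i^\circ:i\in A_r\}$ whose pairwise distances in $T^\circ$ exceed $10r$. Part (b) follows.

For $z\in Z$, choose $i\in A_r$ with $z\in\{s_i^\circ,t_i^\circ\}$, and let $\bar z$ be the other of these two vertices. Using the link $i$, there is a walk of length at most $4r$ from $z$ to $\bar z$ in $\Gamma^{8r}$. Let $V_z$ be the set of vertices within distance $5r$ of $z$ in $T^\circ$. The sets $V_z$ are disjoint, and $\bar z\notin V_z$.

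Discard each $z$ for which $V_z$ contains a vertex of degree at least 3. At least $|Z|-b$ points remain. Among these, draw an arc from $z$ to $z'$ if $\bar z\in V_{z'}$. There are no loops and all outdegrees are at most 1, so the underlying graph is 3-colorable. It therefore has an independent set $I$ with $|I|\ge(|Z|-b)/3$.

*Rewiring.* Process the points $z\in I$ one at a time, starting from $T^\circ$. Follow the path from $z$ toward $\bar z$ in the current tree until its first vertex outside $V_z$. Delete the edges and interior vertices of this subpath. Then add an edge of length $4r$ from $z$ to $\bar z$, mapped onto the walk above.

We check that this step is valid. Earlier steps deleted vertices only from other sets $V_{z'}$ with $z'\in I$. Since $I$ is independent, $\bar z$ and all of $V_z$ are still present, and no new edge touches $V_z$. The deleted subpath is therefore a path of $T^\circ$. Its length exceeds $5r$, and its interior vertices have degree 2. Deleting it leaves two components, which the new edge reconnects.

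Each step thus produces a tree and saves more than $r$. With (2), the final tree $T'$ satisfies
$$c(T)-c(T')\ge r(b+|I|)\ge r|Z|/3.$$
Each vertex deleted in the rewiring is within distance $5r$ of a point of $I$, and the points of $I$ survive. Every terminal is therefore within distance $7r$ of a vertex of $T'$, so $T'$ is a skeleton at scale $8r$. ■

We have not yet used part (b) of Definition 3.1. It implies that there are few exposed pairs for each point of $Z$.

**Lemma 3.3** *The set $Z$ of Lemma 3.2 satisfies $|A_r|\le2|Z|$.*

*Proof:* Let $y\in N_r$ be the center of an endpoint of a pair in $A_r$. Assign $y$ to a point of $Z$ within distance $13r$ in $\Gamma^r$. Assign every endpoint with center $y$ to the same point, which is within distance $14r$ of it.

Form a multigraph $H$ on $Z$ with one edge for each $i\in A_r$, joining the points assigned to $s_i$ and $t_i$. This edge corresponds to a walk of length at most $28r$ that uses only $\Gamma^r$ and the link $i$.

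A cycle of $j$ edges through $i$ in $H$ gives $\ell_{\Gamma_i}(i)\le28jr$. This includes loops and pairs of parallel edges. By Definition 3.1(a), every cycle of $H$ therefore has more than $\sigma/28=2h+2$ edges.

Suppose that $|A_r|>2|Z|$. Repeatedly deleting vertices of degree at most 2 then leaves a nonempty subgraph of minimum degree at least 3. Choose an edge $i$ of this subgraph and either terminal $x\in\{s_i,t_i\}$.

From the point assigned to $x$, there are at least $2^h$ non-backtracking walks of $h$ edges that do not begin with $i$. By the girth bound, none of them uses $i$, and they end at distinct points of $Z$. Each of these points has a center assigned to it, and these centers are distinct. Their distances from $x$ in $\Gamma_i$ are at most
$$14r+28hr+13r\le\sigma r/2.$$
This holds for both choices of $x$, which contradicts Definition 3.1(b). ■

**Lemma 3.4** $\sum_{r\in R}r\,n_r\le7c(F)$.

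*Proof:* In each component, apply Lemma 3.2 at successive scales. By Lemma 3.3, the skeleton shrinks by at least $r|A_r|/6$ at scale $r$. Hence $\sum_r r|A_r|$ is at most 6 times the cost of the component.

A pair in $A_r$ contributes at most $r(1+\frac18+\frac1{64}+\cdots)=\frac87r$ to the sum in the lemma. Summing over components proves the claim. ■

### 3.3 Bounding the Augmentation Cost

**Theorem 3.5** *Let $k\ge8$, and let $S$ contain each pair $i$ independently with probability $p_i$. For every subroutine that returns a forest $F$ connecting the pairs of $S$,*
$$\mathbf E\Big[\sum_{i=1}^kp_i\,\ell_{G/F}(i)\Big]\le O(\log\log k)\cdot\mathbf E[c(F)],$$
*where the implied constant is absolute.*

*Proof:* If $B=0$, then $s_i=t_i$ whenever $p_i>0$, and there is nothing to prove. Otherwise set
$$\theta=\frac1{\ln^2k},\qquad h=\lceil\log_2(\ln^3k)\rceil,$$
so that $\sigma=O(\log\log k)$ and $\theta2^h\ge\ln k$. Let $R$ consist of the numbers $r$ with $\sigma r=2B\cdot8^{-j}$, for $1\le j\le\lceil\log_8k\rceil$. Then $|R|\le\ln k$ and $\sum_r\sigma r\le2B/7$.

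The intervals $[\sigma r,8\sigma r]$ cover $[2B/k,2B]$, and $\mu$ is nonincreasing. Lemma 2.1 therefore gives
$$\int_0^\infty\mu(t)\,dt\le4B+7\sum_{r\in R}\sigma r\,\mu(\sigma r). \tag{3}$$

Fix a scale $r$. Given $S$ and $F$, mark each point of $N_r$ with probability $\theta$, independently of the other points and of $A$. In each component of $F$ that has a marked point, link one marked point to all the others. Let $Y_r$ be the set of these links. It satisfies the hypotheses of Lemma 2.2.

In a component with at least two points of $N_r$, the balls of radius $r/2$ around those points are disjoint, and each contains a path of length $r/2$. Other components receive no links. Hence
$$\mathbf E|Y_r|\le2\theta B/r. \tag{4}$$

Next condition on $S$, $F$, and $A$, and let $i\in A$ be a pair that is not exposed at scale $r$. We claim that $\ell_{G+(A-i)+Y_r}(i)\le\sigma r$ with probability at least $1-2/k$.

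If Definition 3.1(a) fails, this inequality always holds. Otherwise each of $s_i,t_i$ has at least $2^h$ points of $N_r$ within distance $\sigma r/2$ in $\Gamma_i$. Except with probability $2(1-\theta)^{2^h}\le2/k$, both sets contain a marked point. The two marked points lie in the same component of $F$, so $Y_r$ joins them at no cost. This proves the claim.

Now apply Lemma 2.2 with $t=\sigma r$. Using (4) and $\ln(8k^2)\le3\ln k$, we obtain
$$\mu(\sigma r)\le4\Big(\mathbf E[n_r]+3+\frac{6B}{r\ln k}\Big).$$
Multiply by $\sigma r$, sum over the scales, and apply Lemma 3.4:
$$\sum_{r\in R}\sigma r\,\mu(\sigma r)\le4\,(7\sigma B+B+6\sigma B).$$
Substituting in (3) gives $\int_0^\infty\mu(t)\,dt=O(\sigma B)$. ■

**Corollary 3.6** *For $k\ge8$, Sample-Augment with any $\alpha$-approximate subroutine has ratio $O(\alpha\log\log k)$ on every MRoB instance with $k$ pairs.*

*Proof:* Pairs with $w_i\ge M$ are always sampled and pay no rent. The renting cost is therefore $M\sum_ip_i\ell_{G/F}(i)$. By Theorem 3.5, the expected total cost is $O(\log\log k)\cdot M\,\mathbf E[c(F)]$.

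Lemma 2.2 of [13] states that $M\,\mathbf E[OPT_S]\le OPT$. Hence $M\,\mathbf E[c(F)]\le\alpha\,OPT$. ■

## 4 The Lower Bound

We construct an instance in which an optimal forest fits the sample too closely to help the other pairs. Each pair belongs to many small gadgets. There are enough gadgets that the sample can be almost partitioned into gadgets containing only sampled pairs. We show that an optimal forest must nearly be such a partition, and that this leaves most other pairs far apart.

### 4.1 Gadgets

Call a nonempty word *balanced* if every letter that occurs in it occurs exactly twice. The *graph of a word* has the letters as its vertices, and has one edge for each two consecutive positions.

**Lemma 4.1** *For every integer $g\ge3$, there is a balanced word on $m$ letters, with $g<m\le3^{g+1}$, whose graph has girth greater than $g$ and which has no shorter balanced contiguous subword.*

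*Proof:* By a theorem of Erdős and Sachs [8], there is a connected 4-regular graph of girth greater than $g$ on at most $3^{g+1}$ vertices. List its vertices along an Euler circuit, omitting the final return. This word is balanced. Take a shortest balanced contiguous subword.

The graph of this subword is a subgraph of the original graph. It has $m$ vertices and $2m-1$ edges, so it contains a cycle, and $m>g$. ■

Our graphs have exactly $2k$ vertices, namely the distinct terminals $s_1,t_1,\dots,s_k,t_k$. To place a *gadget* on a set $X$ of $m$ pairs, identify these pairs with the letters of the word. Replace the first occurrence of letter $i$ by $s_i$ and the second by $t_i$. Then join consecutive terminals by new edges. The gadget is thus a path of $2m-1$ edges through all terminals of $X$.

Given a hypergraph $\mathcal H$ on the pairs, we obtain $G$ by placing one gadget on each hyperedge. Different gadgets have distinct, possibly parallel, edges.

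A *cycle of length $j$* in $\mathcal H$ is a cycle through $j\ge2$ pairs and $j$ hyperedges in its incidence graph. The *distance* between two pairs in $\mathcal H$ is the least number of hyperedges in a chain that joins them.

The first property of the construction is that a small tree made of whole pairs must be a gadget.

**Lemma 4.2** *Suppose that all gadgets use the same word from Lemma 4.1. Let $C$ be a tree in $G$ whose vertices are exactly the terminals of $j$ pairs, where $1\le j\le m$. If none of these pairs lies on a cycle of $\mathcal H$ of length at most $m$, then $C$ is a gadget.*

*Proof:* For each hyperedge $X$ whose gadget contributes edges to $C$, let $J_X\subseteq X$ be the set of pairs that these edges touch. By hypothesis, the incidence graph of the sets $J_X$ is a forest. Hence $\sum_X(|J_X|-1)\le j-1$.

The tree $C$ has $2j-1$ edges, so some $X$ contributes at least $2|J_X|-1$ of them. These edges belong to a path and touch at most $2|J_X|$ vertices. They must form a subpath through all terminals of $J_X$. This subpath corresponds to a balanced contiguous subword, so it is the whole gadget. Since $j\le m$, it is also all of $C$. ■

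The second property is that fully sampled gadgets do not help the other pairs. Given a sample $S$ and a forest $F$, call a component of $F$ *regular* if it is a gadget all of whose pairs lie in $S$. Call every other component with at least one edge *irregular*.

The next lemma allows gadgets of different sizes and costs, which we need in Subsection 4.4.

**Lemma 4.3** *Let $a\ge1$ be an integer, and put $L=2ag+1$. Suppose that every edge of $G$ costs at least $1/a$, and that every cycle in the graph of a gadget's word costs more than $g$. Call a pair* flawed *if it lies on a cycle of $\mathcal H$ of length at most $L$, or if it has a terminal in an irregular component. If $i\notin S$ is at distance more than $L$ in $\mathcal H$ from every flawed pair, then $\ell_{G/F}(i)>g$.*

*Proof:* Suppose not. Then there is a simple $s_i$-$t_i$ path $P$ in $G$ whose edges outside $F$ cost at most $g$ in total. There are at most $ag$ such edges, and they separate at most $ag+1$ subpaths contained in $F$.

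Each edge outside $F$ lies in one gadget, and so does each subpath within a regular component. If $P$ met an irregular component, its first vertex there would belong to a flawed pair within distance $L$ of $i$. So $P$ meets no irregular component and uses edges of at most $L$ gadgets. All pairs in these gadgets are within distance $L$ of $i$, and hence the corresponding hyperedges form no cycle.

Now identify $s_j$ with $t_j$ for every $j$. The path $P$ becomes a closed walk through $i$ with no repeated edge, so it contains a cycle through $i$. Since the hyperedges form no cycle, this cycle lies in a single gadget, and it costs more than $g$.

That gadget contains the unsampled pair $i$, so it is not a regular component. None of the edges of the cycle is therefore in $F$. This contradicts the choice of $P$. ■

### 4.2 A Random Instance

Let $k$ be large, and put
$$g=\big\lfloor\tfrac13\log_3\ln k\big\rfloor-1.$$
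Take the word of Lemma 4.1. Then $g=\Theta(\log\log k)$ and $m\le(\ln k)^{1/3}$. We use the following theorem, whose constant does not depend on $m$.

**Theorem 4.4 ([10])** *There is an absolute constant $K\ge1$ with the following property. Let $W$ be a random subset of a finite set $\Omega$, always of size at most $n$, where $n\ge2$. Suppose that $\Pr[J\subseteq W]\le\kappa^{-|J|}$ for every $J\subseteq\Omega$. If each element of $\Omega$ is selected independently with probability at least $K\ln n/\kappa$, then with probability at least $1/2$ the selected set contains a possible value of $W$.*

Set $\Delta=K(4em)^m\ln k$, and note that
$$\ln\Delta=O\big((\ln k)^{1/3}\ln\ln k\big). \tag{5}$$
Let $\mathcal H$ contain each set of $m$ pairs independently with probability $\Delta/k^{m-1}$. Give every edge of $G$ cost 1 and every pair weight 1, and let $M=2$. The sample $S$ is then a uniformly random set of pairs.

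**Lemma 4.5** *With probability at least $1/2-o(1)$ over $\mathcal H$ and $S$, all of the following hold.*

*(a) Every pair lies in at least one and at most $2\Delta$ hyperedges.*

*(b) The number $\tau$ of pairs on cycles of length at most $2m$ satisfies $\tau\le\Delta^{3m}=k^{o(1)}$.*

*(c) $k/3\le|S|\le2k/3$.*

*(d) Some disjoint hyperedges contained in $S$ cover all but at most $m-1$ pairs of $S$.*

*Proof:* The expected number of hyperedges containing a given pair is at most $\Delta$, and at least $\Delta/m^m\ge2\ln k$. Parts (a) and (c) hold with probability $1-o(1)$ by Chernoff bounds and a union bound.

The expected number of cycles of length $j$ is at most
$$k^j\big(k^{m-2}\cdot\Delta/k^{m-1}\big)^j=\Delta^j.$$
Markov's inequality and (5) give (b) with probability $1-o(1)$.

For (d), fix $S$ satisfying (c). Remove at most $m-1$ pairs, leaving $n=m\nu\ge k/4$ pairs for an integer $\nu$. Let $W$ be a uniformly random partition of these pairs into sets of size $m$. The number of such partitions is
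$$Q=\frac{n!}{(m!)^\nu\,\nu!}=\prod_{l=0}^{\nu-1}\binom{n-lm-1}{m-1}.$$
The probability that $W$ contains $j$ given disjoint sets is the reciprocal of the product of the first $j$ factors. The factors are nonincreasing, so this probability is at most $Q^{-j/\nu}$. Moreover,
$$Q^{1/\nu}\ge\frac{(n/e)^m}{m!\,n}\ge\frac{k^{m-1}}{(4em)^m}.$$
Apply Theorem 4.4 with $\kappa=k^{m-1}/(4em)^m$. With probability at least $1/2$, the hypergraph $\mathcal H$ contains one of these partitions. ■

### 4.3 Optimal Forests

**Lemma 4.6** *If (a)–(d) of Lemma 4.5 hold, then in every optimal Steiner forest $F$ for $S$, the irregular components have $k^{o(1)}$ vertices in total.*

*Proof:* Take the gadgets from (d), and one more gadget for each uncovered pair of $S$. Their union connects every pair of $S$, so
$$c(F)\le(2-1/m)|S|+2m^2. \tag{6}$$

Let $C$ be a component of $F$ with at least one edge. Suppose that it contains $j$ sampled pairs and $u$ terminals of unsampled pairs. Optimality implies $j\ge1$. The component has $2j+u$ vertices and costs $2j+u-1$. Define its *excess* to be
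$$c(C)-(2-1/m)j=\frac jm+u-1.$$
By (6), the excesses sum to at most $2m^2$. Regular components have excess zero. The irregular components are of three kinds.

- If $u=0$ and $j\le m$, then by Lemma 4.2 the component contains one of the $\tau$ pairs on short cycles. There are at most $\tau$ such components. Each has at most $2m$ vertices and excess at least $-1$.
- If $u=0$ and $j\ge m+1$, the excess is $(j-m)/m\ge j/(m(m+1))$.
- If $u\ge1$, the excess is at least $(j+u-1)/m\ge(2j+u)/(3m)$.

In the last two cases, the number of vertices is at most $4m^2$ times the excess. The total number of vertices in irregular components is therefore at most
$$2m\tau+4m^2(2m^2+\tau)=k^{o(1)}.\qquad■$$

**Theorem 4.7** *For every sufficiently large $k$, there is an MRoB instance with $k$ pairs, unit costs, unit weights, and $M=2$ on which Sample-Augment has ratio $\Omega(\log\log k)$ for every exact subroutine.*

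*Proof:* By averaging, fix $\mathcal H$ so that (a)–(d) of Lemma 4.5 hold with probability at least $1/3$ over $S$. Buying a spanning forest of $G$ shows that $OPT\le4k$.

Consider a sample for which (a)–(d) hold, and any optimal forest for it. We apply Lemma 4.3 with $a=1$ and $L=2g+1\le2m$.

By Lemmas 4.5(b) and 4.6, there are $k^{o(1)}$ flawed pairs. By Lemma 4.5(a) and (5), each has at most $(2\Delta m)^{L+1}=k^{o(1)}$ pairs within distance $L$. Hence at least $k/3-k^{o(1)}\ge k/4$ unsampled pairs pay rent greater than $g$.

The expected renting cost is at least $gk/12$, so the ratio is at least $g/48$. ■

### 4.4 The Dependence on $\alpha$

The two factors in Corollary 3.6 cannot be replaced by their sum. To show this, we add a cheaper solution that an approximate subroutine may ignore.

**Theorem 4.8** *For every sufficiently large $k$ and every $1\le\alpha\le(\ln k)^{1/3}$, there are an MRoB instance with $k$ pairs and an $\alpha$-approximate subroutine for which Sample-Augment has ratio $\Omega(\alpha\log\log k)$.*

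*Proof:* For $\alpha<3$, use Theorem 4.7. Otherwise let $a=\lfloor\alpha/3\rfloor$ and $L=2ag+1$. Apply Lemma 4.1 with $ag$ in place of $g$, obtaining a word on $m'\le3^{ag+1}$ letters.

Start with the instance of Subsection 4.2. Add $\lfloor k/m'\rfloor$ fixed disjoint hyperedges of size $m'$, which we call *blocks*. Each block carries the gadget of the new word, with edges of cost $1/a$. The cost hypotheses of Lemma 4.3 hold.

The quantities $L$, $\ln m'$, and $\ln\Delta$ are all $O((\ln k)^{1/3}\ln\ln k)$. Therefore
$$(2\Delta mm')^{O(L)}=k^{o(1)}. \tag{7}$$

Since the blocks are disjoint, every cycle of the enlarged hypergraph uses a random hyperedge. Consider cycles of length $j$ with $b<j$ blocks in specified positions. There are at most $k^{j-b}(m')^b$ choices for their pairs, so their expected number is at most $\Delta^{j-b}(m')^b$. There are at most $2^j$ choices of positions. By (7) and Markov's inequality, with probability $1-o(1)$ only $k^{o(1)}$ pairs lie on cycles of length at most $L$.

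Fix a hypergraph with this property for which (a)–(d) of Lemma 4.5 hold, for the random hyperedges, with probability at least $1/3$ over $S$.

When these conditions hold, the subroutine returns a spanning forest of the unit-cost gadgets used to prove (6). Its cost is at most $2|S|+2m^2\le3|S|$. Every feasible forest has at least $|S|$ edges and so costs at least $|S|/a$. The output is thus within a factor $3a\le\alpha$ of optimal. On all other inputs, the subroutine returns an optimal forest.

When (a)–(d) hold, irregular components arise only from the at most $m-1$ extra gadgets and the gadgets they touch. They have $O(m^3)$ vertices in total. By (7), only $k^{o(1)}$ pairs are within distance $L$ of a flawed pair. Lemma 4.3 again gives expected renting cost at least $gk/12$.

On the other hand, we can buy the gadgets of all blocks, and one unit-cost gadget for each pair outside the blocks. This shows that
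$$OPT\le2(2k/a+2mm')\le5k/a.$$
The ratio is therefore at least $ag/60$. ■

## 5 Comparison with Strict Cost Shares

We finish by explaining why Corollary 3.6 does not follow from the bound $\alpha+\beta$ of [13]. The following observation is included only for comparison. Its first part is closely related to the lightness bounds for spanners [6, 16], and its second part adapts the example of [7].

**Proposition 5.1** *Every deterministic Steiner Forest algorithm is $O(\log k)$-strict on instances with $k\ge2$ pairs. Some 4-approximate algorithm is not $o(\log k)$-strict.*

*Proof:* Given an instance $D$, apply Lemma 3.4 with $S=A=D$, an optimal forest $F$, and $h=\lceil\log_2(2k+1)\rceil$. Part (b) of Definition 3.1 then always holds. Choose $R$ long enough that every positive value of $\ell_{\Gamma_i}(i)$ lies in $(\sigma r,8\sigma r]$ for some $r\in R$. We obtain
$$\sum_i\ell_{G+(D-i)}(i)\le8\sigma\sum_rr\,n_r\le56\sigma\,OPT_D.$$
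By (1), the shares $\chi_i=\ell_{G+(D-i)}(i)/(56\sigma)$ show that every algorithm is $56\sigma$-strict, and $\sigma=O(\log k)$.

For the second claim, take $g$ disjoint unit-cost gadgets from Lemma 4.1, and add a direct edge of cost $g$ for each pair. This instance $D$ has $k=gm$ pairs, with $g=\Omega(\log k)$ and $OPT_D\le2k$.

On input $D-i$, let the algorithm return the direct edges of the other pairs in $i$'s gadget, together with all the other gadgets. This costs at most $3k$, while the optimum is at least $k-1$. On all other inputs, let it return an optimal forest. The algorithm is 4-approximate, and the girth condition gives $\ell_{G/F_{-i}}(i)=g$ for every $i$. If it is $\beta$-strict, then $gk\le2\beta k$, so $\beta\ge g/2$. ■

For this algorithm, the best bound available from strictness is $\Theta(\log k)$, although the ratio of Sample-Augment is $O(\log\log k)$.

## 6 Future Directions

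1. Our lower bound uses graphs of large degree. Does every $\alpha$-approximate subroutine give ratio $O(\alpha)$ in planar graphs, or in Euclidean spaces of fixed dimension?

2. Does Theorem 3.5 extend to the multicast rent-or-buy problem of [13]? Lemma 2.2 uses the fact that a pair contributes either zero or one at each scale, and this fails for large demand groups.

3. Theorem 4.7 exploits exact optimality, and it does not decide the behavior of the new algorithms with ratio below 2 [2, 14]. Does Sample-Augment have a constant ratio when they are used without modification?
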